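# PAC Exploration from Linear Realizability Using the Variance of the Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for any fixed number of actions, a small variance of the Bellman operator makes exploration with linear function approximation sample efficient. Our algorithm only needs the optimal $Q$-function to be approximately linear in $d$ known features. It learns along a single trajectory of a discounted MDP with unbounded rewards, and requires no action gap, Bellman completeness, or simulator. It reaches every accuracy that exceeds the standard deviation of the Bellman operator, plus the approximation error, by a polynomial factor. With $A$ actions its cost scales as $d^{O(A)}$. We prove that $d^{\Omega(A)}$ is necessary even without noise, and that linearity cannot be replaced by bounded eluder dimension.

## 1 Introduction

Pazis, Parr, and How [1] proposed measuring the difficulty of exploration by the variance of the Bellman operator. This quantity can be small in a highly stochastic MDP, provided that the possible outcomes of each action have similar values. Their bound scales with the number of state-actions. They suggested that it might be combined with a notion of dimension, namely the eluder dimension, to handle large problems.

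The difficulty is that a low-dimensional representation of the optimal value function $Q^*$ is not enough for exploration. Even if $Q^*$ is exactly linear in $d$ features, exponentially many samples can be required [2, 3, 4]. The polynomial guarantees for stochastic transitions that we know of add further structure, such as closure under Bellman backups, linearity of other value functions, or a gap between optimal and suboptimal actions.

We prove that when the number of actions is fixed, small Bellman variance can take the place of all of these. If the variance is small, a single transition nearly satisfies the Bellman equation. Borrowing a device from the TensorPlan algorithm [5], we turn that equation into a polynomial constraint on the unknown weights. Used directly, this device brings back a dependence on the range of the value function. We remove that dependence by exploring at many scales, so that the factors of each polynomial are only as large as the current uncertainty.

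The resulting algorithm, Tournament-PAC, never needs to see a state twice. To our knowledge it has the first polynomial guarantee for a linear $Q^*$ in which the only other restriction on a stochastic MDP with few actions is the size of its Bellman noise. Two lower bounds mark the limits of the result: the exponent must grow linearly with the number of actions, and the combination suggested in [1] is impossible for general classes of small eluder dimension.

## 2 Background, notation, and definitions

We consider an MDP with an arbitrary state space, $\boldsymbol A$ actions, and discount factor $\gamma\in[0,1)$. Let $\boldsymbol H=1/(1-\gamma)$. A **transition** is a triple $z=(s,a,s')$. Its observed reward is $r=R(z)+\xi$. The **reward noise** $\xi$ is drawn independently from a distribution that depends on $z$ and has mean zero and variance at most $\boldsymbol{\varsigma^2}$. The learner follows a single infinite trajectory.

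The **loss** at step $t$ is $\boldsymbol{\Delta_t}=V^*(s_t)-Q^*(s_t,a_t)$. We write $V^\pi(s_t)$ for the expected discounted return of the learner's history-dependent policy, given the history $\mathcal H_t$ up to its arrival at $s_t$.

**Definition 2.1** ([1, 6]). *The **total cost of exploration (TCE)** at tolerance $\epsilon_0$ is $\sum_{t}\big(V^*(s_t)-V^\pi(s_t)-\epsilon_0\big)_+$.*

The learner knows a feature map $\phi$ into the unit ball of $\mathbb R^d$, and a norm bound $\boldsymbol B$. Let $Q_\theta(s,a)=\langle\phi(s,a),\theta\rangle$ and $V_\theta(s)=\max_aQ_\theta(s,a)$. The **reward implied by $\theta$** is
$$R_\theta(s,a,s')=Q_\theta(s,a)-\gamma V_\theta(s').$$

**Definition 2.2.** *The MDP is **$\sigma$-linear** if there is a $\theta$ with $\|\theta\|\le B$ such that, for all $(s,a)$,*
$$\mathbb E_{s'\sim p(\cdot|s,a)}\big|R(s,a,s')-R_\theta(s,a,s')\big|\le\sigma .$$

Define the **variance of the Bellman operator** as
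$$\sigma_*^2=\sup_{s,a}\operatorname{Var}_{s'}\big[R(s,a,s')+\gamma V^*(s')\big].$$
Unlike the definition in [1], this involves only $V^*$ and not the value functions produced by an algorithm. Suppose that $\|Q^*-Q_\theta\|_\infty\le\eta$ for some $\|\theta\|\le B$. Then the MDP is $(\sigma_*+2\eta)$-linear, by the triangle inequality and Jensen's inequality. Reward noise does not contribute to $\sigma$.

## 3 The product of residuals

We first illustrate the main idea with $\sigma=\varsigma=0$. Given a transition, define one affine function for each next action:
$$\ell_{a'}(\theta)=Q_\theta(s,a)-\gamma Q_\theta(s',a')-r .$$
A weight vector explains the transition if $\min_{a'}\ell_{a'}(\theta)=0$. In that case the polynomial $\prod_{a'}\ell_{a'}$ vanishes at $\theta$.

Suppose that $\theta$ explains all past transitions but implies too high a reward on a new one. Every factor of the new polynomial is then positive at $\theta$, while all the earlier polynomials vanish there. The new polynomial is therefore linearly independent of the earlier ones. This can happen at most $(d+1)^A$ times.

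Now suppose that transitions are explained only up to an error $\sigma$. One factor is of order $\sigma$, but the others may be of order $B$. The argument then controls only errors larger than $\sigma^{1/A}B^{1-1/A}$.

To do better, suppose that all plausible weight vectors agree to within $W$ on all plausible actions. Then $B$ can be replaced by $O(W)$, and we can control errors that are a small fraction of $W$. If an optimistic weight vector makes no such error while we follow its greedy policy, the observed rewards confirm its prediction. That shrinks the disagreement $W$, and the argument can be repeated until $W$ is within a polynomial factor of $\sigma$.

## 4 Tournament PAC exploration

The algorithm takes an accuracy $\epsilon\in(0,B]$, a failure probability $\delta\in(0,1)$, and the bounds $B$ and $\varsigma$. It maintains a finite set $\Theta$ of weight vectors.

An action is a **candidate** at $s$ if it is greedy for some $\theta\in\Theta$. The **width** of $s$ is
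$$w(s)=\max_{\text{candidates }a}\ \max_{\theta,\theta'\in\Theta}\big(Q_\theta(s,a)-Q_{\theta'}(s,a)\big).$$
Let $W_j=2^j\epsilon/4$. The **level** of $s$ is the smallest $j\ge0$ with $w(s)\le W_j$. It never exceeds $J=\lceil\log_2(8B/\epsilon)\rceil$.

---

**Algorithm 1** Tournament-PAC

1. Set $\Theta=\Theta_0$, and let the batches $u_1,\dots,u_J$ be empty.
2. Repeat the following, where $s$ is the current state and $j$ is its level.
   - If $j=0$, perform any candidate action.
   - Otherwise make a **level-$j$ attempt**:
     1. Choose a candidate $a$ and $\theta^+,\theta^-\in\Theta$ with $Q_{\theta^+}(s,a)-Q_{\theta^-}(s,a)=w(s)$.
     2. Perform $a$, then act greedily with respect to $\theta^+$, for $T_H$ steps in total. Abort on arriving at any state of level above $j$, including after the last step.
     3. If the attempt was not aborted, it is **complete**. Add it to $u_j$.
     4. If $u_j$ holds $n_j$ attempts, run Tournament$(j)$ and empty $u_j$.

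**Tournament$(j)$**

1. For every ordered pair $\theta,\theta'\in\Theta$, list the transitions in $u_j$ with $R_\theta(z)-R_{\theta'}(z)>\beta W_j$. Skip the pair if there are fewer than $k_mg_j$.
2. Split the first $k_mg_j$ listed transitions into $k_m$ sets of size $g_j$. Average $r-\frac12(R_\theta(z)+R_{\theta'}(z))$ over each set.
3. If the median of these averages is positive, $\theta'$ loses. Otherwise $\theta$ loses.
4. After all pairs have been compared, remove all losers from $\Theta$. If none remain, act arbitrarily from then on.

---

The parameters are set as follows.

- The length of an attempt is determined by
$$D_1=\Big\lceil16d\ln\frac{24dB}{\epsilon}\Big\rceil,\qquad \alpha=\frac1{6H\sqrt{D_1}},\qquad T_H=\Big\lceil H\ln\frac1\alpha\Big\rceil .$$
- The resolution of a tournament is determined by
$$D_2=\Big\lceil16A(d+1)^A\ln\frac{24(d+1)B}{\alpha\epsilon}\Big\rceil,\qquad \beta=\frac{(\alpha/3)^A}{\sqrt{D_2}} .$$
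- Let $D=D_1+D_2+1$ and $\sigma_0=\beta\epsilon/(768JD^3T_H)$. The set $\Theta_0$ is a $\sigma_0$-net of the ball of radius $B$. It lies in that ball and has at most $(3B/\sigma_0)^d$ elements.
- The sample sizes are
$$k_m=\Big\lceil32\ln\frac{4JD|\Theta_0|^2}{\delta}\Big\rceil,\qquad g_j=1+\Big\lfloor\frac{128\varsigma^2}{\beta^2W_j^2}\Big\rfloor,\qquad n_j=2D^2k_mg_j .$$

Two aspects of the algorithm deserve comment. First, a tournament selects transitions after seeing their next states. Reward noise keeps its zero mean under this selection, but Bellman noise does not. This is why $\varsigma$ affects the number of samples, whereas $\sigma$ limits the accuracy. Second, the median of means protects against both kinds of noise, since a large outlier can spoil only the set that contains it.

## 5 Analysis

**Theorem 5.1.** *There is a universal constant $c$ for which the following holds. Let*
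$$C=\big(2dH\ln(3B/\epsilon)\big)^{cA},$$
*and suppose that the MDP is $\sigma$-linear with $C\sigma\le\epsilon$. With probability at least $1-\delta$, the entire infinite trajectory of Tournament-PAC satisfies*
$$\big|\{t:\Delta_t>\epsilon\}\big|\le C\Big(1+\frac{\varsigma^2}{\epsilon^2}\Big)\ln\frac2\delta, \tag{1}$$
$$\sum_t(\Delta_t-\epsilon)_+\le C\Big(B+\frac{\varsigma^2}{\epsilon}\Big)\ln\frac2\delta, \tag{2}$$
*and the TCE at tolerance $\epsilon/(1-\gamma)$ is at most*
$$C\Big(B+\frac{\varsigma^2}{\epsilon}\Big)\ln^2\frac2\delta. \tag{3}$$

*Proof sketch.* With high probability every tournament keeps a good weight vector $\theta^*$, and removes every vector whose implied rewards often differ from those of $\theta^*$. Each complete attempt is of one of two kinds. If $\theta^+$ implies too high a reward somewhere, the attempt supplies a polynomial that is large at $\theta^+$ and small at later weight vectors. Otherwise it confirms the prediction of $\theta^+$, which pins down a linear function of the weights. A rank argument limits the number of batches at each level. The full proof is in Appendix A. □

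For fixed $A$, all three bounds are polynomial and independent of the number of states. Bound (1) depends on the range $B$ only through its logarithm. Bound (3) has the same two-term form as the bound in [1], with $C$ in place of the factors involving the horizon and the number of state-actions.

The closest earlier result is for deterministic transitions. Given a simulator of a finite-horizon MDP, TensorPlan handles a linear $Q^*$ with $(dH/\epsilon)^{O(A)}$ queries [4, 5]. Deterministic transitions with a linear $Q^*$ are a special case of $\sigma=0$. In that case Theorem 5.1 holds at every accuracy, uses no resets, and scales as $\epsilon^{-2}$, up to logarithms, rather than $\epsilon^{-O(A)}$.

### 5.1 The accuracy that a given $\sigma$ allows

The condition $\epsilon\ge C\sigma$ is linear in $\sigma$ up to logarithms, and this is the right order for $\sigma$-linear MDPs. To see this, let all features be zero and let every step lead to a new state. In each state let one of two actions, chosen by a fair coin, pay $\sigma$, and let the other pay zero. Every learner has $\Delta_t=\sigma$ infinitely often.

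This example relies on approximation error. We do not prove that an accuracy limit is necessary when $Q^*$ is exactly linear, and we have not optimized the exponent $c$. The result is also purely statistical, since Algorithm 1 takes time exponential in $d$.

### 5.2 Beyond few actions and linear classes

The next two theorems hold without any noise. Their proofs are in Appendix B.

**Theorem 5.2.** *Let $A\ge2$ and $b\ge1$ be integers, $d=(A2^b)^3$, and $H\ge4A^2(Ab+1)$. There is a $d$-dimensional feature map with the following property. For every learner there is an MDP with $A$ actions, deterministic transitions and rewards, and an exactly linear $Q^*$ with $B=5d$, such that with probability at least $1/2$*
$$\Big|\Big\{t:\Delta_t\ge\frac1{16A^2}\Big\}\Big|\ge\frac12\Big(\frac{d^{1/3}}A\Big)^A-1 .$$

For $d\ge A^4$ the right side is at least $\frac12d^{A/12}-1$. The dependence $d^{O(A)}$ in (1) is therefore optimal up to the constant in the exponent.

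For the second theorem, recall the **eluder dimension** [7] of a class $\mathcal F$. A point $x_t$ is $\epsilon'$-independent of $x_1,\dots,x_{t-1}$ if some $f,f'\in\mathcal F$ satisfy
$$\sum_{i<t}(f(x_i)-f'(x_i))^2\le\epsilon'^2\quad\text{and}\quad|f(x_t)-f'(x_t)|>\epsilon'.$$
The dimension at scale $\epsilon$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, every point is $\epsilon'$-independent of its predecessors.

**Theorem 5.3.** *Let $k\ge4$ be even and $H\ge4k$. There is a class $\mathcal F$ of $2^{k/2-1}$ functions, bounded by $k+1$ and of eluder dimension $O(k^4)$ at every scale, with the following property. For every learner there is an MDP with two actions, deterministic transitions and rewards, and $Q^*\in\mathcal F$, such that with probability at least $1/2$ there are at least $2^{k/2-2}$ steps with $\Delta_t\ge3/4$.*

## 6 Related Work

Maillard, Mann, and Mannor [8] and Pazis, Parr, and How [1] introduced measures of hardness based on the variance of next-state values. Such measures now appear in sharp tabular regret bounds [9, 10]. The median of means tournament is due to Lugosi and Mendelson [11]. Fitting Bellman residuals on individual transitions goes back to Baird [12].

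Wen and Van Roy [13] showed that bounded eluder dimension suffices in deterministic finite-horizon systems. Theorem 5.3 shows that this does not extend to discounted problems. Du et al. [14] allowed approximation error and reward noise in deterministic systems, assuming an action gap. For stochastic transitions, a gap suffices when combined with the ability to revisit states [15], or with distributional conditions on every policy [16, 3]. The "low variance condition" of [16] concerns $V^*-V^\pi$ and is different from ours. Other positive results assume that $V^*$ is also linear [17] or that the class is closed under Bellman backups [18, 19].

Multiplying residuals over actions is the idea of Weisz et al. [5], who estimate each residual by repeated calls to a simulator. Weisz, Szepesvári, and György [4] extended it to a linear $Q^*$ with deterministic transitions, and left open the case of stochastic transitions with a constant number of actions. Theorem 5.1 answers the discounted version of that question when the Bellman variance is small. The localization by levels and the use of single transitions are the new ingredients.

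The construction for Theorem 5.2 adapts the guessing game of [4], which uses noisy rewards and gives a bound of the form $2^{\Omega(A)}$. Finally, Kane et al. [20] proved computational hardness for finite-horizon problems with a linear $Q^*$, deterministic transitions, and a constant number of actions. A polynomial-time version of Theorem 5.1 therefore seems unlikely.

## Appendix A: Analysis

The quantities $J$, $D$, $T_H$, $1/\beta$, and $\epsilon/\sigma_0$ are all at most $(2dH\ln(3B/\epsilon))^{O(A)}$. So is $k_m/\ln(2/\delta)$. For large enough $c$, the hypothesis of Theorem 5.1 therefore gives $\sigma\le\sigma_0$.

Let $\boldsymbol{\theta^*}\in\Theta_0$ be within distance $\sigma_0$ of the vector in Definition 2.2, and let $e(z)=R(z)-R_{\theta^*}(z)$. Then
$$\mathbb E\big[|e(z)|\,\big|\,s,a\big]\le3\sigma_0,\qquad \|Q^*-Q_{\theta^*}\|_\infty\le3H\sigma_0\le\epsilon/4 . \tag{4}$$
The second inequality follows from the first because the Bellman operator is a $\gamma$-contraction.

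**Definition A.1.** *A vector $\theta$ is **accurate** on a transition $z$ of a level-$j$ attempt if $|R_\theta(z)-R_{\theta^*}(z)|\le\beta W_j$. A level-$j$ tournament is **correct** if $\theta^*$ survives it and every survivor is inaccurate on fewer than $2k_mg_j$ transitions of the batch. Let $\boldsymbol{t_f}$ be the step after which the first incorrect tournament is run, with $t_f=\infty$ if there is none.*

**Lemma A.2.** *If $\theta,\theta'\in\Theta$ and $a$ is a candidate at $s$, then*
$$|V_\theta(s)-V_{\theta'}(s)|\le w(s),\qquad|Q_\theta(s,a)-V_{\theta'}(s)|\le2w(s).$$
*For $t\le t_f$, we have $\Delta_t\le\epsilon$ outside attempts and $\Delta_t\le\epsilon+2W_j$ during level-$j$ attempts.*

*Proof.* Both $V_\theta(s)$ and $V_{\theta'}(s)$ are maxima over the candidates, which gives the first inequality. For the second, pass through a vector $\theta''\in\Theta$ for which $Q_{\theta''}(s,a)=V_{\theta''}(s)$. Up to step $t_f$, the algorithm performs only candidate actions and $\theta^*\in\Theta$. Taking $\theta=\theta'=\theta^*$ and using (4) gives $\Delta_t\le2w(s_t)+\epsilon/2$. □

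The next lemma is a matrix form of the standard elliptical potential argument.

**Lemma A.3.** *Let $M$ be an $n\times n$ matrix of rank at most $N$, with entries bounded in absolute value by $K\ge1$. Let $D'\ge16N\ln(3NK)$ be an integer. If $M_{ii}\ge1$ for all $i$, and $|M_{il}|\le1/\sqrt{D'}$ for all $i<l$, then $n\le D'$.*

*Proof.* If not, restrict $M$ to its first $n=D'+1$ rows and columns. Among the sets of rows that form a basis of the row space, choose one of maximal volume. By Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$. Hence $M_{il}=\langle p_i,q_l\rangle$ for vectors in $\mathbb R^N$ with $\|p_i\|^2\le N$ and $\|q_l\|^2\le NK^2$.

Let $\Lambda_l=I/(NK^2)+\sum_{i<l}p_ip_i^\top$. Then $q_l^\top\Lambda_lq_l\le2$. Since $\langle p_l,q_l\rangle\ge1$, Cauchy–Schwarz gives $p_l^\top\Lambda_l^{-1}p_l\ge1/2$. Therefore $\det\Lambda_{l+1}\ge\frac32\det\Lambda_l$. Applying AM–GM to the eigenvalues of $\Lambda_{n+1}$ yields
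$$(3/2)^n\le(1+nNK^2)^N.$$
With $y=n/N$, this implies $(3/2)^y\le(1+y)N^2K^2$. Since $y>16$, we have $1+y\le(3/2)^{y/2}$. It follows that $y\le10\ln(NK)$, contradicting $n>D'$. □

We now bound the number of batches. The argument is deterministic given the trajectory.

**Lemma A.4.** *Up to and including step $t_f$, fewer than $D$ batches are filled at each level.*

*Proof.* Suppose that $D$ batches are filled at level $j$, and write $W=W_j$.

*Selecting attempts.* Pick one attempt from each batch, uniformly and independently. Let $x_i$ be the first state-action of the $i$-th selected attempt. Let $\theta_i^\pm$ be its weight vectors, and $\Theta_i$ the set $\Theta$ at that time. We have $\theta^*\in\Theta_i$, and $\theta_l^\pm\in\Theta_i$ for $l\ge i$.

For $i<l$, both $\theta_l^+$ and $\theta_l^-$ survived the correct tournament on batch $i$. The probability that either is inaccurate somewhere on attempt $i$ is thus less than $4k_mg_j/n_j=2/D^2$. By a union bound, we can fix a selection such that
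$$\theta_l^+\text{ and }\theta_l^-\text{ are accurate on every transition of attempt }i\text{ whenever }i<l. \tag{5}$$
Call attempt $i$ *confirmed* if $R_{\theta_i^+}(z)-R_{\theta^*}(z)\le\alpha W$ on all of its transitions.

*Confirmed attempts.* Let $z_t=(s_t,a_t,s_{t+1})$, for $0\le t<T_H$, be the transitions of a confirmed attempt $i$. For any $\theta$, telescoping gives
$$Q_\theta(x_i)\ge\sum_{t<T_H}\gamma^tR_\theta(z_t)+\gamma^{T_H}V_\theta(s_{T_H}).$$
Equality holds for $\theta_i^+$, because all actions after the first are greedy for it. Also, $\theta_i^+$ maximizes $Q_\theta(x_i)$ over $\Theta_i$.

Let $\theta\in\{\theta_l^+,\theta_l^-\}$ with $l>i$. Using (5), Lemma A.2, $\beta\le\alpha$, and $\gamma^{T_H}\le\alpha$, we obtain
$$0\le Q_{\theta_i^+}(x_i)-Q_\theta(x_i)\le H(\alpha+\beta)W+\alpha W\le3H\alpha W .$$
Index a matrix by the confirmed attempts, with entries
$$M_{il}=\frac2W\langle\phi(x_i),\theta_l^+-\theta_l^-\rangle .$$
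Its rank is at most $d$ and its entries are bounded by $8B/\epsilon$. Its diagonal entries exceed one, because each attempt starts at a state of width greater than $W/2$. The entries above the diagonal are at most $6H\alpha=1/\sqrt{D_1}$ in absolute value. By Lemma A.3, at most $D_1$ selected attempts are confirmed.

*Unconfirmed attempts.* In each remaining attempt $i$, choose a transition $z=(s,a,s')$ with $R_{\theta_i^+}(z)-R_{\theta^*}(z)>\alpha W$. For every action $a'$ that is a candidate at $s'$ with respect to $\Theta_i$, define
$$\ell_{i,a'}(\theta)=Q_\theta(s,a)-\gamma Q_\theta(s',a')-R_{\theta^*}(z).$$
The attempt is complete, so $s$ and $s'$ have width at most $W$. By Lemma A.2, every $\theta\in\Theta_i$ satisfies
$$\min_{a'}\ell_{i,a'}(\theta)=R_\theta(z)-R_{\theta^*}(z),\qquad\max_{a'}|\ell_{i,a'}(\theta)|\le3W. \tag{6}$$
Index a matrix by the unconfirmed attempts, with entries
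$$M_{il}=\prod_{a'}\frac{\ell_{i,a'}(\theta_l^+)}{\alpha W}.$$
Each row evaluates a polynomial of degree at most $A$ in $d$ variables, so the rank is at most $(d+1)^A$. Since $|\ell_{i,a'}|\le4B$ on $\Theta_0$, the entries are bounded by $(8B/(\alpha\epsilon))^A$.

On the diagonal, every factor exceeds one by (6). For $i<l$, (5) and (6) show that one factor is at most $\beta/\alpha$ in absolute value and the others are at most $3/\alpha$. Hence $|M_{il}|\le\beta(3/\alpha)^A=1/\sqrt{D_2}$. By Lemma A.3, at most $D_2$ selected attempts are unconfirmed.

Together these give $D\le D_1+D_2$, a contradiction. □

**Lemma A.5.** *Up to and including step $t_f$, at most $T_j=2JD^3T_Hk_mg_j$ steps belong to level-$j$ attempts.*

*Proof.* An aborted attempt is followed immediately by an attempt of higher level. The attempts thus form chains of strictly increasing levels, each ending in a complete attempt, except possibly one chain still in progress.

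A chain contains at most one level-$j$ attempt, and if it contains one, it ends at some level $j'\ge j$. By Lemma A.4, level $j'$ has fewer than $Dn_{j'}\le Dn_j$ complete attempts. There are therefore at most $JDn_j$ level-$j$ attempts, each of at most $T_H$ steps. □

**Lemma A.6.** *With probability at least $1-\delta/2$, $t_f=\infty$.*

*Proof.* Write $\omega_j=\beta W_j$, so that $\omega_j\ge\beta\epsilon/2$ for $j\ge1$.

*Reward noise.* The rewards in a batch do not influence the algorithm before that batch's tournament. We may therefore draw their noise when the tournament starts, after all of its sets have been determined.

By Chebyshev's inequality, the average of $\xi$ over a set exceeds $\omega_j/4$ in absolute value with probability at most $1/8$. The sets of one comparison are independent. By Hoeffding's inequality, this happens for at least $k_m/4$ of them with probability at most $e^{-k_m/32}$. A union bound over all pairs and the first $D$ batches of every level gives a failure probability of at most $\delta/4$.

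*Bellman noise.* Fix $j$, and consider the first $T_j$ steps that belong to level-$j$ attempts, whether aborted or not. Membership is decided before the next state is drawn. Let
$$X_t=\min\Big\{1,\frac{4|e(z_t)|}{\omega_jg_j}\Big\}.$$
By (4), the conditional means of these variables sum to at most $12\sigma_0T_j/(\omega_jg_j)\le k_m/16$. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum X_t)\le\exp(k_m/8)$. Thus $\sum X_t<k_m/4$ except with probability $\exp(-k_m/8)$. Over all levels the failure probability is at most $\delta/4$.

A set whose average of $e(z)$ exceeds $\omega_j/4$ in absolute value contributes at least one to $\sum X_t$. Any comparison that uses only these steps therefore has fewer than $k_m/4$ such sets, however its transitions were selected.

*Conclusion.* Suppose that neither failure occurs and that $t_f<\infty$. By Lemmas A.4 and A.5, both estimates apply to the tournament after step $t_f$. In each of its comparisons, the average of $r-R_{\theta^*}(z)=e(z)+\xi$ lies in $[-\omega_j/2,\omega_j/2]$ for more than half of the sets.

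On every listed transition, both implied rewards are more than $\omega_j/2$ from their midpoint. Hence $\theta^*$ wins every comparison in which it takes part. A vector that is inaccurate on $2k_mg_j$ transitions is compared with $\theta^*$ in at least one order, and is removed. The tournament is therefore correct, a contradiction. □

*Proof of Theorem 5.1.* By Lemmas A.2 and A.5, the following hold surely:
$$|\{t\le t_f:\Delta_t>\epsilon\}|\le\sum_jT_j\le2JD^3T_Hk_m\Big(J+\frac{700\varsigma^2}{\beta^2\epsilon^2}\Big),$$
$$\sum_{t\le t_f}(\Delta_t-\epsilon)_+\le\sum_j2W_jT_j\le4JD^3T_Hk_m\Big(8B+\frac{512\varsigma^2}{\beta^2\epsilon}\Big)=:\Gamma_0 .$$
Together with Lemma A.6, these prove (1) and (2).

For (3), define
$$Z_t=(\Delta_t-\epsilon)_+\mathbf 1\{t\le t_f\}+3BH\,\mathbf 1\{t=t_f\},\qquad Y_t=\mathbb E\Big[\sum_{k\ge0}\gamma^kZ_{t+k}\,\Big|\,\mathcal H_t\Big].$$
Surely $\sum_tZ_t\le\Gamma:=\Gamma_0+3BH$. By (4), every loss is at most $3B$. The Bellman equation therefore gives, for $t\le t_f$,
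$$V^*(s_t)-V^\pi(s_t)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\Delta_{t+k}\,\Big|\,\mathcal H_t\Big]\le H\epsilon+Y_t .$$

For every $t$ we have $\mathbb E[\sum_{t'\ge t}Y_{t'}\mid\mathcal H_t]\le H\Gamma$. By Markov's inequality, this remaining sum exceeds $2H\Gamma$ with conditional probability at most $1/2$. Apply this at the start, and at the first times when the running sum exceeds $2H\Gamma,4H\Gamma,\dots$. We get
$$P\Big(\sum_tY_t>2iH\Gamma\Big)\le2^{-i}.$$
Taking $i=\lceil\log_2(2/\delta)\rceil$ and intersecting with the event $t_f=\infty$ proves (3). The total failure probability is at most $\delta$. □

## Appendix B: Lower bounds

*Proof of Theorem 5.2.* Let $\kappa=1/(2A^2)$ and define
$$h(x)=x-\kappa\frac{x(x-1)}2,\qquad P(x)=1-\kappa\Big(x-\frac12\Big),\qquad F(x,y)=h(x)+P(x)h(y).$$
For integers $1\le x\le A$ and $0\le y\le A$,
$$F(x+1,y)-F(x,y)=1-\kappa x-\kappa h(y)>0, \tag{7}$$
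$$F(x,y+1)-F(x+1,y)=\frac\kappa2+\kappa^2\Big(x-\frac12\Big)y-\kappa^2\frac{y(y-1)}2\ge\frac\kappa4 . \tag{8}$$

*The MDPs.* A word consists of $A$ symbols of $b$ bits each. There is one MDP for each secret word $u\ne0$. Play proceeds in rounds of $L=Ab+1$ steps. A round starts with a visible word $v$ and a visible scale $\lambda\in[1/2,1]$, initially $v=0$ and $\lambda=1$.

The first action marks a position $j\in\{1,\dots,A\}$. The remaining steps type a word $w$ bit by bit, with action 1 typing zero and every other action typing one. The state records the mark and the bits typed so far. Let
$$x=|\{i:i=j\text{ or }w_i\ne v_i\}|,\qquad y=|\{i:w_i\ne u_i\}|.$$
The last step of the round pays $-\lambda\gamma^{1-L}h(x)$. All other rewards are zero.

If $w=u$, the process enters an absorbing state. Otherwise it idles for $m$ steps and starts a round with word $w$ and scale $\lambda'=\lambda P(x)\gamma^{-L-m}$. Here $m\ge0$ is the smallest integer for which $\lambda'\ge1/2$. Since $0<P(x)\le1-\kappa/2\le\gamma^L$ and $\gamma\ge1/2$, we have $\lambda'\le1$.

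*Optimal values.* We claim that a round starting with $v\ne u$ has value $-\lambda h(\operatorname{dist}(v,u))$, where dist counts differing symbols. If this holds for the next round, then marking $j$ and typing $w$ has discounted value $-\lambda F(x,y)$.

Replacing a wrong symbol of $w$ by the corresponding symbol of $u$ lowers $y$ by one and raises $x$ by at most one. By (7) and (8), it lowers $F$ by at least $\kappa/4$. It is therefore best to type $u$ and to mark a position where $u$ and $v$ differ, which gives the claimed value. These values form a bounded solution of the Bellman equation, so they are optimal.

*Linearity.* The same comparison identifies a best completion of any partly typed word. Use $u_i$ if it is compatible with the bits typed so far. Otherwise use $v_i$ if that is compatible, and otherwise any compatible symbol.

For this completion, $x$ and $y$ are sums of known $\{0,1\}$-valued functions of the individual symbols $u_i$. Thus $x$, $y$, and the constant $1$ are inner products of known $0/1$ vectors with the one-hot encoding $o_u\in\{0,1\}^{A2^b}$ of $u$.

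At step $t\in\{0,\dots,L-1\}$ of a round, $Q^*=-\lambda\gamma^{-t}F(x,y)$. Since $F$ is cubic, this is linear in $o_u^{\otimes3}\in\mathbb R^d$, with features independent of $u$. The same holds at idle and absorbing states. States with $v=u$ are unreachable, and there we let each action pay its linear value and absorb.

The absolute coefficients of $F$ sum to at most $5/2$, and $\lambda\gamma^{-t}\le2$. The features thus have norm at most $5\sqrt d$, while $\|o_u^{\otimes3}\|\le\sqrt d$. Rescaling gives $B=5d$.

*Counting losses.* Until $u$ is typed, the observations do not depend on it. If $u$ is uniform among the $2^{Ab}-1$ possibilities, then with probability at least $1/2$ the first $2^{Ab}/2-1$ rounds all fail. The same must hold for some fixed $u$. In a failed round, the first wrong bit has loss at least $\lambda\kappa/4\ge1/(16A^2)$. Finally, $2^b=d^{1/3}/A$. □

*Proof of Theorem 5.3.* Let $m=2^{k/2-1}$, and call binary strings of length less than $k$ *nodes*. Each hypothesis $i\in\{1,\dots,m\}$ labels every node with a bit. For a string $p$ of length at most $k$, let $E_i(p)$ count the bits of $p$ that differ from the label of the prefix preceding them. The *secret* of $i$ is the unique string of length $k$ with $E_i=0$.

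*The MDPs.* A state $(v,p)$ consists of a string $v$ of length $k$ and a node $p$. The initial state is $(0^k,\emptyset)$, and an action appends a bit to $p$. Rewards are zero until a string $w$ of length $k$ is completed. If $w$ is the secret of $i$, MDP $i$ pays $k+1-E_i(v)$ and enters an absorbing state with zero reward. Otherwise it pays $-\gamma^k(k+1)$ and moves to $(w,\emptyset)$.

Substitution into the Bellman equation shows that
$$Q_i^*((v,p),a)=\gamma^{k-|p|-1}\cdot\begin{cases}k+1-E_i(v)&\text{if }E_i(pa)=0,\\-\gamma^kE_i(pa)&\text{otherwise.}\end{cases}$$
Let $\mathcal F=\{Q_1^*,\dots,Q_m^*\}$. Two hypotheses agree at $((v,p),a)$ exactly when they have the same $E(pa)$ and, if that is zero, the same $E(v)$. If they disagree, they differ by at least $\gamma^{2k}\ge1/2$ and at most $2k+1$.

*Choosing the labels.* Draw all labels independently and uniformly. The parities $\chi_i(p)=E_i(p0)\bmod2$ are then independent fair bits. Hypotheses with equal $E(pa)$ have equal $\chi(p)$.

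Let $n=3k$. Consider a forest with $n$ edges on the hypotheses, and a set of $n$ nodes. The probability that every edge has equal parities at all of these nodes is $2^{-n^2}$. There are at most $m^{2n}2^{kn}\le2^{2kn}$ such choices. Also, two secrets coincide with probability at most $1/8$. We can therefore fix labels for which the secrets are distinct and

(∗) no forest with $n$ edges has equal parities along all its edges at $n$ distinct nodes.

*Eluder dimension.* Call a sequence of state-actions *strict* if each has a witness pair of hypotheses that disagree on it and agree on all earlier ones. The witness pairs form a forest. Indeed, in a cycle, the later edges would force the earliest pair to agree on its own state-action.

Discard the last $n$ elements of a strict sequence. By (∗), applied to their witnesses, the remaining elements involve fewer than $n$ nodes $p$, and so fewer than $2n$ strings $pa$.

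Fix one string $pa$ and consider its elements, which have distinct $v$. Every witness pair after the first has equal $E(pa)$. This common value is zero, since otherwise the pair would agree on its own element. The pair therefore has equal $E(v)$ on all earlier elements with this $pa$. By (∗), all but the last $n$ of these elements involve fewer than $n$ parents of $v$. Each $pa$ thus occurs at most $3n$ times, and strict sequences have length at most $n+6n^2$.

Now take an $\epsilon'$-independent sequence. We must have $\epsilon'<2k+1$, so each witness pair disagrees on at most $K=4(2k+1)^2$ earlier elements. Distribute the elements in order among $K+1$ lists, placing each in a list on which its witness pair agrees. Every list is strict. The eluder dimension is therefore at most $(K+1)(n+6n^2)=O(k^4)$.

*Counting losses.* The observations do not depend on $i$ until its secret is typed. For uniform $i$, and hence for some fixed $i$, the first $m/2$ strings all miss the secret with probability at least $1/2$. The first wrong bit of each has loss at least $\gamma^k\ge3/4$. □
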